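# Large deviations and Bahadur efficiency of the nearest neighbour rule in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the excess risk of the $k$-nearest neighbour classifier exceeds $\varepsilon$, when $k\to\infty$ and $k/n\to0$. The classical bound on this probability has an exponent which is exponentially small in the dimension. We find the exact exponent when the features have a density and the labels are noisy. It is explicit, it does not involve the dimension, and it is at least $\varepsilon^2/2$. No universally consistent rule has a larger exponent, for any such distribution and any $\varepsilon$. Without a density, the worst-case exponent is of order $\varepsilon^2/\tau_d$, where $\tau_d$ is the kissing number. We also prove a finite-sample inequality in which confidence $1-\delta$ costs an additive term of order $\tau_d\log(1/\delta)/n$.

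*Keywords:* Bahadur efficiency; classification; kissing number; large deviations; nearest neighbour rule; spherical means

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with a common unknown law $P$ on $\mathbb R^d\times\{-1,1\}$. Denote by $\mu$ the law of $X$, and put $m(x)=\mathbb E(Y\mid X=x)$. Some of our results use the following hypotheses.

(H1) $\mu$ has a density $f$.

(H2) $|m|<1$, $\mu$-almost everywhere.

Neither hypothesis involves smoothness or tails.

We break distance ties as in Devroye *et al.* (1994). Attach to $X,X_1,\dots,X_n$ independent uniform variables $U,U_1,\dots,U_n$ on $[0,1]$, and let $\tilde\mu$ be the law of $(X,U)$. Given a query $t=(x,u)$, order the sample lexicographically by $(|X_i-x|,|U_i-u|)$, where $|\cdot|$ is the Euclidean norm. The nearest neighbour rule $g_n(t)$ is the majority label among the first $k=k_n$ points, a tied vote giving $1$. In asymptotic statements we assume only that
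$$k_n\to\infty,\qquad k_n/n\to0. \tag{1.1}$$
The error set of the rule and its excess risk over the Bayes classifier are
$$A_n=\{t=(x,u):\ m(x)g_n(t)<0\},\qquad \mathcal E_n=\int_{A_n}|m|\,d\tilde\mu . \tag{1.2}$$

Stone (1977) proved that (1.1) makes the nearest neighbour rule universally consistent. Devroye and Györfi (1985) and Zhao (1987) showed that under (H1), for all large $n$,
$$\mathbb P(\mathcal E_n>\varepsilon)\le2\exp\Big(-\frac{n\varepsilon^2}{72\gamma_d^2}\Big); \tag{1.3}$$
see Devroye *et al.* (1996, Theorem 11.1). Here $\gamma_d\ge 2^{d(1+o(1))}$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^d$. Devroye *et al.* (1994) obtained a bound of the same form for arbitrary $\mu$. The finite-sample bounds of Chaudhuri and Dasgupta (2014) avoid $\gamma_d$, but depend on the confidence through $\log(1/\delta)/k$, so they do not reach probabilities of order $e^{-cn}$.

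Sharper information is available for other procedures. Kerkyacharian *et al.* (2014) found the order of the minimax exponent over classes defined by entropy and margin conditions. Hendel and Feder (2024) studied distribution-dependent exponents for empirical risk minimization. For the $L^1$ error of kernel density estimators, exact exponents were obtained by Louani (2000) for independent data and, together with Bahadur efficiency, by Lei (2006) for reversible Markov chains.

To our knowledge, it has remained unknown what the true exponent in (1.3) is, whether it must deteriorate with $d$, and whether another consistent rule can improve on it. We answer these three questions. The difficulty, absent for a kernel of fixed bandwidth, is that the neighbourhoods depend on the sample. An atypical sample could be arranged so that a few wrong labels take part in the votes of many queries. We show that, under (H1), such an arrangement costs at least as much in probability as it gains. The reason is an identity for Euclidean balls of equal mass, Lemma 3.1, of which we know no earlier statement. For singular $\mu$ the arrangement can come for free, and the kissing number measures the resulting loss.

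Section 2 contains the statements and Section 3 the geometric and probabilistic tools. The four theorems are proved in Sections 4–7.

## 2. Main results

Put $H(s)=1-\sqrt{1-s^2}$ for $|s|\le1$, and $\varepsilon_0=\int|m|\,d\mu$. Under (H1), define for $0<\varepsilon<\varepsilon_0$
$$J(\varepsilon)=\inf\Big\{\int_AH(m)\,d\mu:\ \int_A|m|\,d\mu\ge\varepsilon\Big\},\qquad I(\varepsilon)=-\log(1-J(\varepsilon)). \tag{2.1}$$
The function $H(s)/s$ increases on $(0,1]$ and $\mu$ has no atoms. By the Neyman–Pearson lemma, the infimum is therefore attained at a set $A$ with $\int_A|m|\,d\mu=\varepsilon$ and $\{|m|<s\}\subset A\subset\{|m|\le s\}$ for some $s$. It is unchanged if $1_A$ is replaced by a function with values in $[0,1]$. Hence $J$ is convex and continuous on $(0,\varepsilon_0)$, and $0<J(\varepsilon)\le\varepsilon$.

**Theorem 2.1.** *Assume* (1.1) *and* (H1).

(a) *For every $b\in(0,1)$,*
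$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\int_{A_n}H(m)\,d\tilde\mu\ge b\Big)\le\log(1-b). \tag{2.2}$$
*Consequently $\mathbb P(\mathcal E_n\ge\varepsilon)\le e^{-nI(\varepsilon)+o(n)}$ for $0<\varepsilon<\varepsilon_0$, and for every $\varepsilon\in(0,1)$,*
$$\mathbb P(\mathcal E_n\ge\varepsilon)\le(1-\varepsilon^2)^{n/2}e^{o(n)}. \tag{2.3}$$

(b) *If* (H2) *also holds, then for $0<\varepsilon<\varepsilon_0$,*
$$\lim_{n\to\infty}\frac1n\log\mathbb P(\mathcal E_n>\varepsilon)=-I(\varepsilon). \tag{2.4}$$

Thus $72\gamma_d^2$ can be replaced by $2$ in (1.3), in every dimension. As in (1.3), the sample size from which the bound holds depends on $P$, $\varepsilon$ and $(k_n)$. Taking $m$ constant and slightly larger than $\varepsilon$ in (2.4) shows that (2.3) is sharp.

We next compare $g_n$ with its competitors. A *rule* is any sequence of measurable classifiers built from the sample. It may use the auxiliary uniform variables, and its excess risk is defined as in (1.2). It is *consistent* for a law if its excess risk tends to zero in probability under that law.

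**Theorem 2.2** (Bahadur efficiency). *Let $\mathcal E_n'$ be the excess risk of a rule which is consistent for every law satisfying* (H1). *If $P$ satisfies* (H1) *and* (H2), *then for $0<\varepsilon<\varepsilon_0$,*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\mathcal E_n'>\varepsilon)\ge-I(\varepsilon). \tag{2.5}$$

So the nearest neighbour rule has the best possible exponent at all these laws and all these $\varepsilon$ simultaneously, whichever sequence (1.1) is used. Hypothesis (H2) cannot be dropped from Theorem 2.2. Indeed, a consistent rule may return a fixed classifier for as long as it fits the sample, and it then never errs if that classifier generates the labels.

We now turn to arbitrary laws and finite samples. Let $\tau_d$ be the kissing number, that is, the largest number of unit vectors in $\mathbb R^d$ with mutual angles at least $\pi/3$.

For $t,z\in\mathbb R^d\times[0,1]$, let $\rho_t(z)$ be the $\tilde\mu$-measure of the points which come no later than $z$ in the order attached to $t$. This is the randomized probability integral transform of the distance to the query, so $\rho_t(X,U)$ is uniform on $[0,1]$. Set
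$$N_t(q)=\{z:\rho_t(z)\le q\},\qquad m_t(q)=\frac1q\int_{N_t(q)}m\,d\tilde\mu,\qquad
\Delta_n(t)=\inf_{0<q\le3k/n}\big(m_t(q)\operatorname{sign}m(x)\big)_+,$$
with $\operatorname{sign}0=0$. The quantity $\Delta_n$ is the margin that survives local averaging. It corresponds to the effective interior of Chaudhuri and Dasgupta (2014).

**Theorem 2.3.** *Let $P$ be arbitrary, $1\le k\le n/3$ and $0<\delta<1$.*

(a) *With probability at least $1-\delta$,*
$$\int_{A_n}\Delta_n^2\,d\tilde\mu\le2\int\Delta_n^2e^{-k\Delta_n^2/4}\,d\tilde\mu+\frac{24(\tau_d+2)\log(1/\delta)}{n}. \tag{2.6}$$

(b) *Suppose that, for some $\alpha\ge0$ and $\beta,L>0$, we have $\mu(0<|m|\le s)\le Ls^\alpha$ for all $s>0$, and $|m_t(q)-m(x)|\le Lq^\beta$ for almost all $t$ and all $q$. Then with probability at least $1-\delta$,*
$$\mathcal E_n\le C\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^\beta\Big)^{1+\alpha}+C\Big(\frac{\tau_d\log(1/\delta)}n\Big)^{(1+\alpha)/(2+\alpha)}, \tag{2.7}$$
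*where $C$ depends only on $\alpha,\beta,L$.*

For $k\asymp n^{2\beta/(2\beta+1)}$, the first term of (2.7) is the rate obtained in expectation by Chaudhuri and Dasgupta (2014). This single choice of $k$ serves all confidence levels. The power in the second term is the one which Kerkyacharian *et al.* (2014) found to be optimal for Hölder classes under the margin condition.

Our last result shows that the kissing number is necessary.

**Theorem 2.4.** *For every $d$, every sequence satisfying* (1.1) *and every $0<\varepsilon\le1/10$,*
$$\frac{\varepsilon^2}{24(\tau_d+2)}\le\inf_P\ \liminf_{n\to\infty}\Big(-\frac1n\log\mathbb P(\mathcal E_n>\varepsilon)\Big)\le\frac{84\,\varepsilon^2}{\tau_d+2}, \tag{2.8}$$
*where the infimum is over all laws on $\mathbb R^d\times\{-1,1\}$.*

It is known that $2^{0.207d}\le\tau_d\le2^{0.402d}$ for large $d$ (Conway and Sloane 1999, Chapter 1). Hence (2.8) improves on the dependence $\gamma_d^2$ by an exponential factor, and it also shows that an exponential loss is unavoidable. The histogram rule has an exponent of at least $\varepsilon^2/32$ for every law (Devroye *et al.* 1996, Theorem 9.4). So in high dimension the efficiency of the nearest neighbour rule fails without (H1).

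## 3. Preliminary lemmas

We write $B(x,r)$ for the open ball and $|A|$ for the Lebesgue measure of a set. For $a,a_0\ge0$, put
$$\Phi(a\mid a_0)=a\log(a/a_0)-a+a_0,\qquad\varphi(a)=\Phi(a\mid1),$$
with the usual conventions at zero. The function $\Phi$ is non-negative, jointly convex and homogeneous of degree one, hence subadditive. Relative entropy is denoted by $\mathrm{KL}$, and by $\mathrm{kl}$ for Bernoulli laws.

In the first two lemmas, $C$ is a cube, and *periodic* refers to the lattice whose translates of $C$ tile $\mathbb R^d$. The first lemma says that balls of equal mass can be weighted so as to cover space evenly, with weights no more variable than the mass itself.

**Lemma 3.1.** *Let $q$ be smooth, positive and periodic, and let $p>0$. Let $B_x=B(x,r(x))$ be the ball with $\int_{B_x}q=p$. There is a positive continuous periodic function $w$ such that:*

(a) *for every smooth periodic $g$,*
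$$\int_Cw(x)\Big(\int_{B_x}g\Big)dx=p\int_Cg;$$

(b) *for every convex function $\chi$ on $(0,\infty)$, $\int_C\chi(w)\le\int_C\chi(q)$.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over $\theta$ in the unit sphere, and let $s_d$ be the area of that sphere ($s_1=2$). Put $F(x,r)=\int_{B(x,r)}q-p$. With $\nabla$ acting on $x$,
$$\partial_rF=s_dr^{d-1}\langle q(x+r\theta)\rangle,\qquad\nabla F=s_dr^{d-1}\langle\theta\,q(x+r\theta)\rangle .$$
By the implicit function theorem, $r(\cdot)$ is smooth and
$$\nabla r=-\frac{\nabla F}{\partial_rF}=-\frac{\langle\theta\,q(x+r(x)\theta)\rangle}{\langle q(x+r(x)\theta)\rangle}. \tag{3.1}$$
Since $q$ is positive and periodic, $\sup|\nabla r|<1$. We take
$$w(x)=\langle q(x+r(x)\theta)\rangle\,\big(1-|\nabla r(x)|^2\big).$$

(a) Put $G(x,r)=\int_{B(x,r)}g$. Differentiating the identity $r^{1-d}\partial_rG=s_d\langle g(x+r\theta)\rangle$ in $r$ and using the divergence theorem gives
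$$\partial_r(r^{1-d}\partial_rG)=r^{1-d}\operatorname{div}\nabla G .$$
This is a form of Darboux's equation for spherical means (John 1955), and $F$ satisfies it too. It follows that
$$S=r^{1-d}(G\,\partial_rF-F\,\partial_rG),\qquad V=r^{1-d}(G\nabla F-F\nabla G)$$
satisfy $\partial_rS=\operatorname{div}V$. Both extend smoothly to $r=0$, because $G$ and $F+p$ are $r^d$ times smooth functions. Moreover, $S(x,0)=s_d\,p\,g(x)$. Integrating in $r$, we get
$$S(x,r(x))-S(x,0)=\operatorname{div}\Big(\int_0^{r(x)}V(x,r)\,dr\Big)-V(x,r(x))\cdot\nabla r(x).$$
The divergence term integrates to zero over $C$, by periodicity. At $r=r(x)$ we have $F=0$ and $\nabla F=-\partial_rF\,\nabla r$, so
$$S+V\cdot\nabla r=r^{1-d}G\,\partial_rF\,(1-|\nabla r|^2)=s_d\,w\,G .$$
Integration over $C$ proves (a).

(b) For a unit vector $\theta$, the map $T_\theta(x)=x+r(x)\theta$ is the identity plus a periodic contraction. It is therefore a diffeomorphism of the torus, with Jacobian $j_\theta=1+\theta\cdot\nabla r>0$. We have $\langle j_\theta(x)\rangle=1$ and, by (3.1), $\langle j_\theta(x)\,q(T_\theta x)\rangle=w(x)$. Jensen's inequality gives
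$$\chi(w(x))\le\big\langle j_\theta(x)\,\chi(q(T_\theta x))\big\rangle .$$
Integrate over $C$ and substitute $y=T_\theta x$ for each $\theta$. $\square$

In the next lemma, $a$ and $b$ represent the observed densities of the right and wrong labels, and $a_0,b_0$ their expected values. The lemma gives the entropy cost of a unit volume of wrong votes.

**Lemma 3.2.** *Let $a,b\ge0$ be bounded, measurable and periodic. Let $a_0\ge b_0>0$ and $p>0$ be constants, and put*
$$W=\Big\{x\in C:\ \int_{B(x,r)}a<\frac p2<\int_{B(x,r)}b\ \text{ for some }r>0\Big\}.$$
*Then*
$$\int_C\big[\Phi(a\mid a_0)+\Phi(b\mid b_0)\big]\ge\big(\sqrt{a_0}-\sqrt{b_0}\big)^2|W|. \tag{3.2}$$

*Proof.* Suppose first that $a,b$ are smooth and positive. Put $q=a+b$ and $q_0=a_0+b_0$. Then
$$\Phi(a\mid a_0)+\Phi(b\mid b_0)=\Phi(q\mid q_0)+g,\qquad g=q\,\mathrm{kl}(b/q\mid b_0/q_0)\ge0 .$$
Take $B_x$ and $w$ from Lemma 3.1. Let $x\in W$, with witnessing radius $r$. If $r(x)\le r$, then $\int_{B_x}a<p/2$. Otherwise $\int_{B_x}b>p/2$. Since $\int_{B_x}q=p$, in both cases $\int_{B_x}b\ge p/2$. As $b_0/q_0\le1/2$, Jensen's inequality yields
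$$\int_{B_x}g\ge p\psi,\qquad\psi:=\mathrm{kl}(1/2\mid b_0/q_0)=-\log\frac{2\sqrt{a_0b_0}}{q_0}.$$
Lemma 3.1(a) now gives $\int_Cg\ge\psi\int_Ww$, and Lemma 3.1(b) gives $\int_C\Phi(q\mid q_0)\ge\int_W\Phi(w\mid q_0)$. Adding the two, we obtain (3.2), because
$$\min_{v>0}\big[\Phi(v\mid q_0)+\psi v\big]=q_0(1-e^{-\psi})=\big(\sqrt{a_0}-\sqrt{b_0}\big)^2 .$$

In general, take mollifiers $\kappa_j$, put $a_j=(1-1/j)\,a*\kappa_j+a_0/j$, and define $b_j$ likewise. By convexity, this does not increase the left side of (3.2). Integrals over each fixed ball converge, so every $x\in W$ belongs to the corresponding set $W_j$ for all large $j$. Fatou's lemma gives $|W|\le\liminf|W_j|$. $\square$

The next two lemmas do not require a density. The first is a version for measures of the bound on the overlap of nearest neighbour balls in Miller *et al.* (1997).

**Lemma 3.3.** *For all $z$ and all $p\in(0,1]$, $\ \tilde\mu\{t:z\in N_t(p)\}\le(\tau_d+2)p$.*

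*Proof.* Write $z=(y,v)$ and $t=(x,u)$. If $x=y$, then $\rho_t(z)\ge\mu(\{y\})|u-v|$. Such queries contribute at most $2p$.

If $x\ne y$ and $z\in N_t(p)$, then $\mu(B(x,|x-y|))\le p$. Let $K$ be a compact set of points $x\ne y$ satisfying this inequality. Choose $x_1,x_2,\dots$ successively, with $x_j$ farthest from $y$ in the compact set $K\setminus\bigcup_{i<j}B(x_i,|x_i-y|)$. For $i<j$ we have $|x_i-x_j|\ge|x_i-y|\ge|x_j-y|$, so $x_i$ and $x_j$ subtend an angle of at least $\pi/3$ at $y$. Thus $K$ is covered after at most $\tau_d$ steps, and $\mu(K)\le\tau_dp$. Inner regularity completes the proof. $\square$

The following inequality is of the type introduced by Finner (1992). We prove it through the duality between such inequalities and subadditivity of entropy (Carlen and Cordero-Erausquin 2009).

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed. Let $(N_t)$ be a jointly measurable family of sets, indexed by a probability space with measure $\nu$. Suppose that $\mathbb P(\xi_1\in N_t)=p>0$ for all $t$, and that $\nu\{t:z\in N_t\}\le\Gamma p$ for all $z$, where $\Gamma\ge4$. Let $G_t(\xi_1,\dots,\xi_n)$ be bounded, jointly measurable, and unchanged when an argument outside $N_t$ is replaced by another point outside $N_t$. Then, with $\ell=2\Gamma p$,*
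$$\log\mathbb E\exp\Big(\frac1\ell\int G_t\,\nu(dt)\Big)\le\frac1\ell\int\log\mathbb Ee^{G_t}\,\nu(dt). \tag{3.3}$$

*Proof.* It suffices to treat $n=1$. Indeed, we may then integrate out one variable at a time, since $\log\mathbb E_{\xi_n}e^{G_t}$ has the same invariance as $G_t$. We may also normalize so that $\mathbb Ee^{G_t}=1$. If $\ell\ge1$, the claim follows from Jensen's inequality. Assume $\ell<1$, so that $p<1/8<e^{-2}$.

We first check that, for $0\le s\le1$,
$$\Phi(1-s\mid1-p)\le\Phi(s\mid p). \tag{3.4}$$
The right side minus the left side vanishes, together with its derivative, at $s=p$. Its second derivative is $1/s-1/(1-s)$, so it is convex and non-negative on $[0,1/2]$. It is concave on $[1/2,1]$ and equals $\log(1/p)-2+2p>0$ at $s=1$. This proves (3.4).

Let $v$ be proportional to $\exp(\ell^{-1}\int G_t\,d\nu)$, with $\mathbb Ev=1$. The left side of (3.3) equals
$$\ell^{-1}\int\mathbb E(vG_t)\,d\nu-\mathbb E\varphi(v).$$
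Put $s_t=\mathbb E(v1_{N_t})$. On $N_t$, apply Young's inequality $vG\le\varphi(v)+e^G-1$. On the complement, where $G_t$ is constant, apply it with $v$ replaced by its conditional mean. Using (3.4) and then Jensen's inequality, we find
$$\mathbb E(vG_t)\le\mathbb E(\varphi(v)1_{N_t})+\Phi(1-s_t\mid1-p)\le2\,\mathbb E(\varphi(v)1_{N_t}).$$
The integral of the last term over $t$ is at most $\ell\,\mathbb E\varphi(v)$. So the left side of (3.3) is at most zero. $\square$

For the lower bounds we use the change of measure of Bahadur (1960). If $\mathbb P$ and $\mathbb Q$ are the laws of the sample under $P$ and $Q$, then data processing gives, for every event $E$,
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le n\,\mathrm{KL}(Q\mid P)+\log2. \tag{3.5}$$

## 4. Proof of Theorem 2.1

Put $f_\pm=f(1\pm m)/2$, so that $H(m)f=(\sqrt{f_+}-\sqrt{f_-})^2$. We use two partitions. *Blocks* have a fixed size, and $f_\pm$ are nearly constant on them. *Cells* are much smaller than a voting neighbourhood, yet only $o(n)$ in number. Cells of this kind were used for kernel estimators by Devroye (1983), Louani (2000) and Lei (2006). For the counting of types on $o(n)$ cells, see Barron (1989).

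*Step 1. Constants and blocks.* Fix $b\in(0,1)$ and $0<\eta<b/20$. We make the following choices in order. None depends on $n$.

- Take $\Lambda=[-R_0,R_0)^d$, with $R_0$ an integer, such that $\mu(\Lambda^c)\le\eta$. Put $\zeta=\eta^2/|\Lambda|$.
- Take $\lambda>0$ such that $\mu(S)\le\eta$ whenever $|S|\le2\lambda$.
- Take $M>e$, and then $0<\sigma\le\eta^2$, such that
$$\varphi(M)\sigma\le\eta,\qquad M\sigma+\frac1{\log M}\le2^{-d}\eta\zeta\lambda. \tag{4.1}$$
- Divide $\Lambda$ into equal dyadic cubes, the blocks, so small that the block averages $\bar f_\pm$ satisfy $\sum_\pm\int_\Lambda|f_\pm-\bar f_\pm|\le\sigma$.

*Step 2. Cells and types.* Divide $\Lambda$ into dyadic cells of side $h_n$, where $h_n^d\asymp\sqrt{k_n}/n$. By (1.1), there are $o(n)$ cells, $h_n^d=o(k_n/n)$, and the cells refine the blocks for large $n$. The cell averages $f^n_\pm$ then satisfy $\sum_\pm\int_\Lambda|f_\pm^n-\bar f_\pm|\le\sigma$.

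Partition $\mathbb R^d\times\{-1,1\}$ into the products of a cell and a label, together with $\Lambda^c\times\{-1,1\}$. Let $Z_n$ be the relative entropy of the empirical measure with respect to $P$ on this partition. With $N=o(n)$ classes, there are $\binom{n+N-1}{N-1}=e^{o(n)}$ possible vectors of counts. A vector with relative entropy $z$ has probability at most $e^{-nz}$. Hence, for every $z>0$,
$$\mathbb P(Z_n\ge z)\le e^{-nz+o(n)}. \tag{4.2}$$

We shall prove that, for large $n$, every sample with $c:=e^{-Z_n}\ge1-b$ satisfies
$$\int_{A_n}H(m)\,d\tilde\mu\le1-c+20\eta. \tag{4.3}$$
Fix such a sample. All the $o(\cdot)$ terms below are uniform over these samples.

Give each sample point the mass $c/n$, and spread this mass uniformly over its cell. Let $q_\pm$ be the resulting densities on $\Lambda$ for the two labels. The sum over all classes of $\Phi(c\cdot\text{frequency}\mid\text{probability})$ is $c\log c+cZ_n-c+1=1-c$. Therefore
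$$\sum_\pm\int_\Lambda\Phi(q_\pm\mid f_\pm^n)\le1-c\le1. \tag{4.4}$$

*Step 3. Truncation.* Put $v_\pm=q_\pm/f^n_\pm$, with $0/0=1$, and
$$q_\pm'=\bar f_\pm\min(v_\pm,M),\qquad\omega=\sum_\pm|q'_\pm-q_\pm|\,1_\Lambda .$$
We have $\varphi(\min(v,M))\le\min(\varphi(v),\varphi(M))$ and $(v-M)_+\log M\le\varphi(v)$. So (4.1) and (4.4) give
$$\sum_\pm\int_\Lambda\Phi(q'_\pm\mid\bar f_\pm)\le1-c+\eta,\qquad\int\omega\le M\sigma+\frac1{\log M}\le2^{-d}\eta\zeta\lambda. \tag{4.5}$$
The functions $q'_\pm$ are bounded by a constant which depends neither on $n$ nor on the sample.

Put $p=ck/n$, and define $R$ by $\zeta|B(0,R)|=p$. Since $1-b\le c\le1$, we have $R\to0$ and $h':=2\sqrt d\,h_n=o(R)$.

Call $x\in\Lambda$ *regular* if $B(x,2R)$ lies in a single block and $\int_{B(x,2R)}\omega\le\eta p$. The first condition fails on a set of volume $o(1)$. By Markov's inequality and (4.5), the second fails on a set of volume at most
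$$\frac{|B(0,2R)|}{\eta p}\int\omega\le\lambda .$$
For large $n$, the irregular points thus have $\mu$-measure at most $\eta$.

*Step 4. The cost of wrong votes in a block.* In a block $C$, choose a label $s=s_C$ with $\bar f_s\ge\bar f_{-s}$. Let $r_k(x)$ be the distance from $x$ to its $k$th neighbour. Let $W_C$ be the set of regular $x\in C$ such that:

- the open ball of radius $r_k(x)$ about $x$ contains at most $k/2$ sample points labelled $s$;
- the closed ball contains at least $k/2$ sample points labelled $-s$.

This set contains every regular $x\in C$ for which $g_n(x,u)=-s$ for some $u$.

Let $x\in W_C$ and $r=\min(r_k(x),R)$. The annulus about $x$ with radii $(r-h')_+$ and $r+h'$ has volume $O(h'R^{d-1})=o(p)$. Every cell meeting $B(x,(r-h')_+)$ lies in $B(x,r_k(x))$, so the integral of $q_s$ over the former ball is at most $p/2$. By regularity and the boundedness of $q'_s$, for large $n$,
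$$\int_{B(x,r)}q'_s\le\frac p2+\eta p+o(p)<\frac p2(1+4\eta).$$
If $r_k(x)\le R$, every cell meeting the closed ball of radius $r$ lies in $B(x,r+h')$. The same argument then gives
$$\int_{B(x,r)}(q'_{-s}+\zeta)\ge\frac p2-\eta p-o(p)>\frac p2(1-4\eta).$$
If $r_k(x)>R$, this inequality holds as well, since $\zeta|B(x,R)|=p$.

Put $\vartheta=(1-4\eta)/(1+4\eta)\ge1-8\eta$, and suppose that $\bar f_s\ge\bar f_{-s}+\zeta$ on $C$. Apply Lemma 3.2 to the periodic extensions from $C$ of $\vartheta q'_s$ and $q'_{-s}+\zeta$, with constants $\bar f_s$ and $\bar f_{-s}+\zeta$, and with $(1-4\eta)p$ in place of $p$. The set $W$ of that lemma contains $W_C$. By convexity and subadditivity, respectively,
$$\Phi(\vartheta q_s'\mid\bar f_s)\le\Phi(q'_s\mid\bar f_s)+8\eta\bar f_s,\qquad\Phi(q'_{-s}+\zeta\mid\bar f_{-s}+\zeta)\le\Phi(q'_{-s}\mid\bar f_{-s}).$$
Summing over these blocks and using (4.5), we get
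$$\sum_C\int_{W_C}\Big(\sqrt{\bar f_s}-\sqrt{\bar f_{-s}+\zeta}\Big)_+^2\le1-c+9\eta. \tag{4.6}$$
The sum may be taken over all blocks, since the others contribute zero.

*Step 5. Conclusion.* Let $\Sigma=\sum_C\int_{W_C}(\sqrt{f_s}-\sqrt{f_{-s}})_+^2$, which is at most $1$. We have $|\sqrt x-\sqrt y|^2\le|x-y|$. So, by the triangle inequality in $L^2$, $\sqrt\Sigma$ exceeds the square root of the left side of (4.6) by at most $2\sqrt\sigma+\sqrt{\zeta|\Lambda|}\le3\eta$. Hence $\Sigma\le1-c+15\eta$.

The part of $\int_{A_n}H(m)\,d\tilde\mu$ which comes from regular points with $\operatorname{sign}m(x)=s_C$ is at most $\Sigma$. The irregular points and $\Lambda^c$ contribute at most $\eta$ each. Where $\operatorname{sign}m(x)=-s_C$, we have
$$H(m)f\le f_{-s}-f_s\le\sum_\pm|f_\pm-\bar f_\pm|,$$
so these points contribute at most $\sigma\le\eta$. This proves (4.3).

For large $n$, the event in (2.2) therefore implies $e^{-Z_n}\le1-b+20\eta$. Applying (4.2) and letting $\eta\to0$ proves (2.2).

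If $\mathcal E_n\ge\varepsilon$, then $\int_{A_n}H(m)\,d\tilde\mu$ is at least $H(\varepsilon)$, by Jensen's inequality applied to $|m|1_{A_n}$. When $\varepsilon<\varepsilon_0$, it is also at least $J(\varepsilon)$, by the remarks after (2.1). This gives the rest of (a).

In particular, $g_n$ is consistent for every law satisfying (H1). Part (b) follows from (a) and Theorem 2.2, whose proof does not use Theorem 2.1. $\square$

## 5. Proof of Theorem 2.2

Take $A\subset\{m\ne0\}$ with $\int_A|m|\,d\mu>\varepsilon$, and put $c=1-\int_AH(m)\,d\mu$. By (H2), $c>0$. For $0<\eta<1$, define a law $Q$ by its densities for the two labels:
$$q_\pm=\frac{f_\pm}c\quad\text{off }A,\qquad q_\pm=\frac{\sqrt{f_+f_-}}c\,(1\mp\eta\operatorname{sign}m)\quad\text{on }A .$$
This is a probability law, and its first marginal is equivalent to $\mu$ by (H2). A direct calculation gives
$$\mathrm{KL}(Q\mid P)=-\log c+\frac1c\int_A\sqrt{f_+f_-}\,\Big(\varphi(1+\eta)+\varphi(1-\eta)+\eta\Big|\log\frac{f_+}{f_-}\Big|\Big).$$
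Since $\sqrt{xy}\,|\log(x/y)|\le|x-y|$, this tends to $-\log c$ as $\eta\to0$.

On $A$, the regression function of $Q$ is $-\eta\operatorname{sign}m$. Consider the set of queries in $A\times[0,1]$ at which the rule predicts $\operatorname{sign}m$. As the rule is consistent for $Q$, the measure of this set under $Q$ tends to zero in $\mathbb Q$-probability. By equivalence of the marginals, so does its $\tilde\mu$-measure. Thus $\mathbb Q(\mathcal E'_n>\varepsilon)\to1$, where $\mathcal E_n'$ is still the excess risk relative to $P$.

By (3.5), and then letting $\eta\to0$,
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\mathcal E'_n>\varepsilon)\ge\log\Big(1-\int_AH(m)\,d\mu\Big).$$
Optimizing over $A$ and using the continuity of $J$ proves (2.5). $\square$

## 6. Proof of Theorem 2.3

*Part 1. Proof of* (2.6). Put $p=3k/n$. Let $E_t$ be the event that $N_t(p)$ contains at most $k$ sample points or $t\in A_n$. This event is determined by the labelled points which fall in $N_t(p)$.

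By Chernoff's inequality, $N_t(p)$ contains at most $k$ points with probability at most $e^{-2k/3}$. Otherwise, the $(k+1)$th smallest of the values $\rho_t(X_i,U_i)$ is some $q\le p$. Given $q$, the labels of the first $k$ points, taken in random order, are independent with mean $m_t(q)$. By Hoeffding's inequality, the vote is then wrong with probability at most $e^{-k\Delta_n(t)^2/2}$. Hence
$$\mathbb P(E_t)\le2e^{-2\theta_t},\qquad\theta_t:=k\Delta_n(t)^2/4 .$$
For $G_t=\theta_t1_{E_t}$, it follows that
$$\log\mathbb Ee^{G_t}\le2(e^{\theta_t}-1)e^{-2\theta_t}\le2\theta_te^{-\theta_t}.$$
By Lemma 3.3, we may apply Lemma 3.4 to $\xi_i=(X_i,U_i,Y_i)$ and the sets $N_t(p)\times\{-1,1\}$, with $\Gamma=\tau_d+2\ge4$. Markov's inequality then shows that, with probability at least $1-\delta$,
$$\int_{A_n}\theta_t\,d\tilde\mu\le\int G_t\,d\tilde\mu\le2\int\theta_te^{-\theta_t}\,d\tilde\mu+\frac{6(\tau_d+2)k}n\log\frac1\delta .$$
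Dividing by $k/4$ gives (2.6).

*Part 2. Proof of* (2.7). Below, $C$ denotes constants depending only on $\alpha,\beta,L$. Put $s_0=\max(k^{-1/2},2Lp^\beta)$. We have $\Delta_n\ge|m|/2$ where $|m|>s_0$, and $\Delta_n=0$ where $m=0$. Since $y^2e^{-ky^2/8}\le3/k$, the margin condition gives
$$\int\Delta_n^2e^{-k\Delta_n^2/4}\,d\tilde\mu\le\frac3k\Big(Ls_0^\alpha+\int_{m\ne0}e^{-km^2/32}\,d\mu\Big)\le\frac Ck\big(s_0^\alpha+k^{-\alpha/2}\big)\le Cs_0^{2+\alpha}.$$
For $s\ge s_0$, splitting $A_n$ according to whether $|m|\le s$ gives
$$\mathcal E_n\le Ls^{1+\alpha}+\frac4s\int_{A_n}\Delta_n^2\,d\tilde\mu .$$
Take $s=\max\{s_0,(\tau_d\log(1/\delta)/n)^{1/(2+\alpha)}\}$. On the event (2.6) we obtain $\mathcal E_n\le Cs^{1+\alpha}$, which implies (2.7). $\square$

## 7. Proof of Theorem 2.4

*Part 1. The left inequality.* Fix $P$. Up to a null set, $N_t(q)$ consists of an open ball about $x$ and a fixed fraction of the mass on its boundary, selected by the auxiliary variable. So $m_t(q)$ is a convex combination of the $\mu$-averages of $m$ over an open ball and a closed ball of the same radius. For $x$ in the support of $\mu$, this radius tends to zero with $q$.

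By the Besicovitch differentiation theorem, the averages of $m$ over shrinking balls centred at $x$ converge to $m(x)$ for $\mu$-almost every $x$. Thus $\Delta_n\to|m|$ almost everywhere and in $L^1(\tilde\mu)$. By the Cauchy–Schwarz inequality,
$$\mathcal E_n\le\Big(\int_{A_n}\Delta_n^2\,d\tilde\mu\Big)^{1/2}+o(1),$$
with a deterministic $o(1)$. The first term on the right of (2.6) is at most $3/k$. Therefore
$$\mathbb P(\mathcal E_n>\varepsilon)\le\exp\Big(-\frac{n(\varepsilon^2-o(1))}{24(\tau_d+2)}\Big).$$

*Part 2. The right inequality.* We construct one measure for which, along a subsequence of sample sizes, a small part of the sample can overturn at least half of the votes.

*Step 1. A hub and its satellites.* Take $\tau_d$ unit vectors at mutual distances at least $1$, and a hyperplane through the origin containing none of them. At least $N=\lceil\tau_d/2\rceil$ of them, say $e_1,\dots,e_N$, lie on one side. Let $e_0$ be a sufficiently short normal vector pointing to that side. Then $0<|e_i-e_0|<1$ for $1\le i\le N$. So $e_0$ is strictly nearer to $e_i$ than any other point of the configuration is.

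*Step 2. The measure.* We construct nested finite families $\mathcal B_j$ of disjoint closed balls, starting from a single ball. Given $\mathcal B_{j-1}$, choose $n_j>n_{j-1}$ and a positive integer $M_j$ such that
$$\pi_j:=\frac1{(N+1)M_j\,\#\mathcal B_{j-1}}\quad\text{satisfies}\quad\Big|\frac{n_j\pi_j}{k_{n_j}}-\frac35\Big|\le\frac1j .$$
This is possible because $k_n/n\to0$.

Choose $M_j$ distinct interior points $y$ in each ball of $\mathcal B_{j-1}$. The family $\mathcal B_j$ consists of the balls of radius $r_j$ centred at the points $y+l_je_i$, $0\le i\le N$. We call the ball with $i=0$ a *hub* and the others its *satellites*.

Take $l_j$, and then $r_j\le1/j$, so small that these balls are disjoint, lie inside their parents, and have the following property. From any point of a satellite, all points of that satellite are nearer than all points of its hub, which in turn are nearer than all points of the other balls of $\mathcal B_j$.

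Let $\mu$ be the probability measure giving mass $\pi_j$ to each ball of $\mathcal B_j$, for every $j$. Let $P$ have first marginal $\mu$ and constant regression function $m\equiv\kappa:=2.1\,\varepsilon$.

*Step 3. Change of measure.* Let $Q_j$ have the same first marginal, with regression function $-2\kappa$ on the hubs of $\mathcal B_j$ and $\kappa$ elsewhere. The hubs have total mass $1/(N+1)\le2/(\tau_d+2)$. Bounding relative entropy by the $\chi^2$ divergence, and using $\varepsilon\le1/10$, we get
$$\mathrm{KL}(Q_j\mid P)\le\frac1{N+1}\cdot\frac{9\kappa^2}{1-\kappa^2}\le\frac{84\,\varepsilon^2}{\tau_d+2}. \tag{7.1}$$

Draw $n_j$ points from $Q_j$, put $k=k_{n_j}$, and fix a query in a satellite of $\mathcal B_j$. By Chebyshev's inequality, the numbers of sample points in this satellite and in its hub, divided by $k$, both tend to $3/5$ in probability. With probability tending to one, the $k$ neighbours therefore consist of all the points of the satellite together with points of the hub.

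Given the positions, the labels are independent. So the average label of the neighbours tends in probability to
$$\tfrac35\kappa-\tfrac25\cdot2\kappa=-\kappa/5<0,$$
uniformly in the query.

The satellites have total mass at least $1/2$. By Fubini's theorem, the excess risk relative to $P$ is thus at least $\kappa/2-o(1)$ in $\mathbb Q_j$-probability. Since $\kappa/2>\varepsilon$, we have $\mathbb Q_j(\mathcal E_{n_j}>\varepsilon)\to1$. Now (3.5) and (7.1) give
$$\limsup_{j\to\infty}\Big(-\frac1{n_j}\log\mathbb P(\mathcal E_{n_j}>\varepsilon)\Big)\le\frac{84\,\varepsilon^2}{\tau_d+2},$$
which proves the right inequality in (2.8). $\square$

## References

Bahadur, R.R. (1960) On the asymptotic efficiency of tests and estimates. *Sankhyā*, **22**, 229–252.

Barron, A.R. (1989) Uniformly powerful goodness of fit tests. *Ann. Statist.*, **17**, 107–124.

Carlen, E.A. and Cordero-Erausquin, D. (2009) Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, **19**, 373–405.

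Chaudhuri, K. and Dasgupta, S. (2014) Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems 27*.

Conway, J.H. and Sloane, N.J.A. (1999) *Sphere Packings, Lattices and Groups*, 3rd edn. New York: Springer-Verlag.

Devroye, L. (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, **11**, 896–904.

Devroye, L. and Györfi, L. (1985) *Nonparametric Density Estimation: The $L_1$ View*. New York: Wiley.

Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994) On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.*, **22**, 1371–1385.

Devroye, L., Györfi, L. and Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition*. New York: Springer-Verlag.

Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, **20**, 1893–1901.

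Hendel, A. and Feder, M. (2024) Error exponent in agnostic PAC learning. In *Proceedings of the IEEE International Symposium on Information Theory*.

John, F. (1955) *Plane Waves and Spherical Means Applied to Partial Differential Equations*. New York: Interscience.

Kerkyacharian, G., Tsybakov, A.B., Temlyakov, V., Picard, D. and Koltchinskii, V. (2014) Optimal exponential bounds on the accuracy of classification. *Constr. Approx.*, **39**, 421–444. Preprint arXiv:1111.6160, under the name N.I. Pentacaput.

Lei, L. (2006) Large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for reversible Markov processes. *Bernoulli*, **12**, 65–83.

Louani, D. (2000) Large deviations for the $L_1$-distance in kernel density estimation. *J. Statist. Plann. Inference*, **90**, 177–182.

Miller, G.L., Teng, S.-H., Thurston, W. and Vavasis, S.A. (1997) Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, **44**, 1–29.

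Stone, C.J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–645.

Zhao, L.C. (1987) Exponential bounds of mean error for the nearest neighbor estimates of regression functions. *J. Multivariate Anal.*, **21**, 168–178.
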